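\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\preccurlyeq}
\newcommand{\se}{\succcurlyeq}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fl}{f_{\uparrow}}
\newcommand{\fu}{f^{\downarrow}}
\newcommand{\Proof}[1]{\medskip\noindent{\em Proof of #1.}}

\begin{document}
\title{A Whitney Extension Theorem for Utility Functions on Arbitrary Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine when values and derivatives of order at most $m\le2$, prescribed on an arbitrary subset of $\R^k$, belong to a $C^m$ function on $\R^k$ that strictly increases with respect to the Pareto order or any other pointed closed convex cone. Two conditions are necessary and sufficient: a stable form of Chebotarev's gap-safe increase, and a local inequality between pairs of Taylor polynomials. The bound on $m$ is sharp: for $m\ge3$ and $k\ge4$, no local condition can replace the second one. When only values are prescribed, we characterize extendability to a $C^1$ utility function and show that the $C^2$ problem is not local.

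\medskip\noindent
{\bf Keywords:} Smooth utility function; Whitney extension theorem; Strict monotonicity; Gap-safe increase; Pareto order
\end{abstract}

\section{Introduction}

Let the utilities of some alternatives $p\in P\subseteq\R^k$ be known, possibly together with the marginal utilities and their rates of change. These data fit a smooth model of preferences only if they come from a smooth function on $\R^k$ that strictly increases in each of the $k$ criteria. We ask when they do.

Each of the two requirements is well understood separately. Whitney \cite{Whitney} described the data that have a smooth extension. Chebotarev \cite{Cheb} proved that a strictly increasing extension, not necessarily continuous, exists exactly for the {\em gap-safe increasing\/} functions. The two methods do not combine directly. Whitney's partitions of unity destroy monotonicity where marginal utilities are small, and extensions built from suprema and infima are not differentiable. To our knowledge, no extendability criterion for arbitrary sets was available in dimension $k\ge2$, even in the class~$C^1$.

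Our main result, Theorem~\ref{T1}, is such a criterion for the classes $C^1$ and $C^2$. The set $P$ is arbitrary, the data may be unbounded, and marginal utilities may vanish. The only global obstruction is the failure of a stable form of gap-safe increase. Everything else is decided by an inequality between the Taylor polynomials at two nearby points.

We also treat the case where no derivatives are prescribed (Theorem~\ref{T2}) and find exactly where results of this form stop (Theorem~\ref{T3}). For the Pareto order in dimension $k\ge4$, the $C^m$ extendability of stably gap-safe data is a local property if and only if $m\le2$ when derivatives are prescribed, and if and only if $m\le1$ when they are not.

\section{The problem and basic definitions}

Throughout, $K\ne\{0\}$ is a closed convex cone in $\R^k$ with $K\cap(-K)=\{0\}$. We write $x\pe y$ if $y-x\in K$, and $x\prec y$ if, in addition, $x\ne y$. The main example is the {\em Pareto order}, $K=[0,\infty)^k$. A {\em Pareto set\/} is a set with no pair $p\prec q$. By $B(a,r)$ and $\bar B(a,r)$ we denote open and closed balls, and $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix. ``Near a set'' means ``on some open neighborhood of it.''

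\begin{definition}\rm
A function $f\colon P\to\R$ is {\em weakly increasing\/} if $p\prec q$ implies $f(p)\le f(q)$, and {\em strictly increasing\/} if it implies $f(p)<f(q)$. A {\em utility\/} is a strictly increasing function on~$\R^k$.

A locally Lipschitz function $F$ is {\em regular\/} on an open set if near each point of this set there is $c>0$ such that, almost everywhere, $\nabla F\cdot v\ge c|v|$ for all $v\in K$.
\end{definition}

For the Pareto order, a $C^1$ function is regular when all its partial derivatives are positive. A smooth utility need not be regular.

\begin{definition}\rm
An {\em $m$-jet\/} on a nonempty set $P\subseteq\R^k$ is a family $T=(T_p)_{p\in P}$ of polynomials of degree at most $m$. Its {\em value function\/} is $f(p)=T_p(p)$. A function $F\in C^m(\R^k)$ {\em extends\/} $T$ if, for every $p\in P$, $T_p$ is the Taylor polynomial of $F$ of order $m$ at~$p$.
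\end{definition}

The problem is to characterize the jets, and the functions $f\colon P\to\R$, that extend to a utility of class~$C^m$.

\section{Stably gap-safe functions}

Following \cite{Cheb}, we associate with $f\colon P\to\R$ the functions
\[
\fl(x)=\sup\{f(p)\mid p\in P,\ p\pe x\},\qquad
\fu(x)=\inf\{f(p)\mid p\in P,\ p\se x\},
\]
where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. For the orders considered here, $f$ is {\em gap-safe increasing\/} if it is weakly increasing and $x\prec y$ implies $\fl(x)<\fu(y)$. We need this inequality to survive small displacements of $x$ and $y$. Put
\[
L(x)=\lim_{r\downarrow0}\,\sup_{B(x,r)}\fl,\qquad
U(x)=\lim_{r\downarrow0}\,\inf_{B(x,r)}\fu .
\]

\begin{definition}\rm
A function $f\colon P\to\R$ is {\em stably gap-safe\/} if $L(x)<U(y)$ for all $x,y\in\R^k$ such that $x\prec y$.
\end{definition}

\begin{proposition}\label{P1}
$(a)$ If $f$ is stably gap-safe, then $L<+\infty$, $U>-\infty$, and $f$ is strictly increasing and gap-safe increasing.

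$(b)$ If, moreover, $P$ is closed and $f$ is continuous, then $L=U=f$ on $P$ and $L<U$ outside~$P$.

$(c)$ A continuous strictly increasing function on a compact set is stably gap-safe.
\end{proposition}

All proofs are collected in Section~\ref{s:proofs}. On unbounded sets, stability is a real restriction.

\begin{example}
In the Pareto plane, let $P=\{\pm(-n,1/n)\mid n=1,2,\dots\}$ and $f(x)=x_2$ on $P$. Then $f$ is strictly increasing, and the suprema and infima in $\fl,\fu$ are attained whenever they are taken over nonempty sets. Hence $f$ is gap-safe increasing. It also has a linear weakly increasing extension. However, $L=U=0$ on the axis $x_2=0$, so no continuous utility extends~$f$.
\end{example}

\section{Extension of jets}

\begin{definition}\rm
An $m$-jet $T$ on $P$ satisfies the {\em ordered Whitney condition\/} if for every $a\in\overline P$ and $\eps>0$ there is a ball $B$ centered at $a$ such that
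\begin{equation}\label{W}
T_p(x)-T_q(y)\le\eps\big(|x-p|^m+|y-q|^m\big)
\end{equation}
for all $p,q\in P\cap B$ and all $x,y\in B$ with $x\pe y$. For $m=0$, the right-hand side is read as~$2\eps$.
\end{definition}

Thus, up to the usual Taylor errors, the utility of $x$ predicted from $p$ must not exceed the utility of a better alternative $y$ predicted from $q$. The case $x=y$ of (\ref{W}) is Whitney's classical condition. The ordered condition does not follow from the classical one together with the obvious sign restrictions.

\begin{example}
In the Pareto plane, let $P$ consist of $0$ and the points $p_n=(2^{-n},-4^{-n})$. Put $f(0)=0$, $f(p_n)=-2\cdot4^{-n}$, and prescribe the gradient $(0,1)$ on $P$. This $1$-jet satisfies Whitney's classical condition, and $f$ is stably gap-safe, since $P$ is a compact Pareto set. But a weakly increasing $C^1$ extension $F$ would satisfy $F(0,-4^{-n})\le f(p_n)$, which forces $\partial F/\partial x_2(0)\ge2$.
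\end{example}

Our main result is the following.

\begin{theorem}\label{T1}
Let $m\in\{0,1,2\}$ and let $T$ be an $m$-jet on an arbitrary nonempty set $P\subseteq\R^k$. Then $T$ extends to a utility of class $C^m$ if and only if its value function is stably gap-safe and $T$ satisfies the ordered Whitney condition.

In this case, the extension can be chosen regular and of class $C^\infty$ on $\R^k\setminus\overline P$.
\end{theorem}

The ordered Whitney condition makes the value function continuous, so Proposition~\ref{P1} gives a simpler statement for compact sets.

\begin{corollary}
For $m\le2$, an $m$-jet on a compact set extends to a $C^m$ utility if and only if its value function is strictly increasing and it satisfies the ordered Whitney condition.
\end{corollary}

\section{Construction of the extension}\label{s:constr}

The extension is built by means of Propositions~\ref{P2}--\ref{P5}. In this section, $P$ is closed, $f$ is continuous and stably gap-safe, and $\Gamma\subset\R^k\times\R$ is the graph of $f$. For auxiliary functions defined on an open set $V$, weak and strict increase refer only to those pairs $x\prec y$ for which $[x,y]\subset V$; these are local properties. Inequalities involving derivatives of Lipschitz maps are meant almost everywhere.

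First, stable gap-safety is encoded in one smooth function.

\begin{proposition}\label{P2}
There is $\Lambda\in C^\infty(\R^k\times\R)$ that vanishes on $\Gamma$ with all its derivatives and satisfies
\begin{equation}\label{Lam}
\nabla_x\Lambda(x,s)\cdot v>0,\qquad -\tfrac12\le\partial_s\Lambda(x,s)<0
\end{equation}
for all $(x,s)\notin\Gamma$ and $v\in K\setminus\{0\}$. It has the following properties.

$(a)$ The equation $\Lambda(x,F_*(x))=0$ defines a continuous utility $F_*$ that extends $f$ and is regular and of class $C^\infty$ outside~$P$.

$(b)$ If $F$ is locally Lipschitz and weakly increasing on an open set $V$, then
\[
F^\sharp(x)=F(x)+\Lambda(x,F(x))
\]
is strictly increasing on $V$ and regular on $V\setminus P$.
\end{proposition}

This reduces the problem to a neighborhood of $P$.

\begin{proposition}\label{P3}
Let $F$ be a locally Lipschitz extension of $f$ to an open set $V\supseteq P$, regular on $V\setminus P$. Then some locally Lipschitz function on $\R^k$, regular outside $P$, coincides with $F$ near~$P$.
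\end{proposition}

Now let $m\in\{1,2\}$, and let $f$ be the value function of an $m$-jet $T$ that satisfies the ordered Whitney condition. The top derivative $H(p)=D^mT_p$, a vector or a symmetric matrix, is then continuous on $P$ (Lemma~\ref{Lclos}). We extend $H$ continuously to~$\R^k$.

\begin{definition}\rm
A function $F$ on an open set $V$ is {\em admissible\/} if it is strictly increasing, belongs to $C^{m-1,1}_{\rm loc}(V)$ (that is, $D^{m-1}F$ is locally Lipschitz), and satisfies $D^iF(p)=D^iT_p(p)$ for all $p\in P\cap V$ and $0\le i<m$.
\end{definition}

\begin{proposition}\label{P4}
For every $a\in P$ and $\eps>0$, there is an admissible function $G$ near $a$ with $|D^mG-H(a)|\le\eps$.
\end{proposition}

The central step is to glue admissible functions with an arbitrarily small loss in the top derivative.

\begin{proposition}\label{P5}
Let $F$ and $G$ be admissible on $V$, with $|D^mF-A|\le\eps$ and $|D^mG-A|\le\eps$ for a constant vector or symmetric matrix $A$. Let $C\subseteq P\cap V$ be compact and $\eps'>\eps$. Then there is an admissible $\widetilde F$ on $V$ that equals $G$ near $C$, equals $F$ outside a compact subset of $V$, and satisfies $|D^m\widetilde F-A|\le\eps'$.
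\end{proposition}

The idea is as follows. If $F\le G$ and a weight $\lambda$ with values in $[0,1]$ is increasing, then $(1-\lambda)F+\lambda G$ is increasing. A nonzero increasing weight cannot have compact support. However, it is enough for the weight to increase at each fixed level of utility. The level sets of a strictly increasing function are Pareto sets, so compactly supported weights of this kind do exist. When $F$ and $G$ are not ordered, we pass from $F$ up to a common admissible majorant and then down to $G$. The construction of this majorant requires $m\le2$.

\section{Extension of functions without prescribed derivatives}

Let $P$ be closed and $f\colon P\to\R$. For $p,q\in P$, the gradients allowed by the mean value theorem form the set
\[
M(p,q)=\{\xi\in\R^k\mid \xi\cdot(q-p)=f(q)-f(p)\text{ and }\xi\cdot v\ge0\text{ for all }v\in K\}.
\]
For $a\in P$, define closed convex sets
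\begin{align}
\Xi_0(a)&=\{\xi\mid\dist(\xi,M(p,q))\to0\text{ as }p,q\to a\},\nonumber\\
\Xi_{j+1}(a)&=\{\xi\in\Xi_j(a)\mid\dist(\xi,\Xi_j(p))\to0\text{ as }p\to a\}.\label{ref}
\end{align}
Here $p$ and $q$ range over $P$ and may coincide with each other or with $a$, and $\dist(\xi,\emptyset)=\infty$.

\begin{theorem}\label{T2}
Let $P\subseteq\R^k$ be closed and nonempty, and let $f\colon P\to\R$.

$(a)$ The following statements are equivalent:
\begin{itemize}
\item[$(i)$] $f$ extends to a $C^1$ utility;
\item[$(ii)$] $f$ is stably gap-safe and has a weakly increasing $C^1$ extension near each point of $P$;
\item[$(iii)$] $f$ is stably gap-safe and $\Xi_{2k+2}(a)\ne\emptyset$ for all $a\in P$.
\end{itemize}

$(b)$ For $1\le m\le\infty$, $f$ extends to a utility of class $C^m$ regular on $\R^k$ if and only if $f$ is stably gap-safe and has a regular $C^m$ extension near each point of~$P$.
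\end{theorem}

\section{Higher orders of smoothness}

Neither Theorem~\ref{T1} nor Theorem~\ref{T2}$(a)$ carries over to the next order.

\begin{theorem}\label{T3}
Let $\pe$ be the Pareto order on $\R^k$.

$(a)$ For $k\ge4$ and $m\ge3$, there is an $m$-jet on a compact set $P$ that has a stably gap-safe value function and coincides near each point of $P$ with the jet of a $C^\infty$ utility, but has no weakly increasing extension in $C^m(\R^k)$.

$(b)$ For $k\ge3$, there is a stably gap-safe function on a compact set $P$ that coincides near each point of $P$ with a $C^\infty$ utility, but has no weakly increasing extension in $C^2(\R^k)$.
\end{theorem}

These data satisfy every necessary condition that can be checked in arbitrarily small neighborhoods of the points of $P$. Consequently, no such condition, added to stable gap-safety, is sufficient.

\section{Connections to related work}

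The starting point of this paper is the following result, which is proved in \cite{Cheb} for all preorders that have a utility representation.

\medskip\noindent{\bf Chebotarev's extension theorem.} {\it A function $f\colon P\to\R$ extends to a utility if and only if it is gap-safe increasing.}

\medskip
On the region where $\fl$ and $\fu$ are close, the extension in \cite{Cheb} is $(1-u)\fl+u\fu$, with $u$ a utility taking values in $(0,1)$. This use of an increasing weight suggested both the function $\Lambda$ and our gluing procedure.

Continuous monotone extensions go back to Nachbin \cite{Nachbin}. Strictly increasing ones were studied by H\"usseinov \cite{Hus10,Hus21} and, for compact $P$, by Evren and H\"usseinov \cite{EH}. The case $m=0$ of Theorem~\ref{T1} and the passage to semicontinuous envelopes belong to this line of work, and we claim no novelty for them. For monotone Lipschitz extensions, see~\cite{GO}.

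On the analytic side, the model for Theorem~\ref{T1} is the following.

\medskip\noindent{\bf Whitney's extension theorem \cite{Whitney}.} {\it An $m$-jet on a closed set extends to a $C^m$ function if and only if it satisfies the condition obtained by putting $x=y$ in~$(\ref{W})$.}

\medskip
Without prescribed derivatives, the problem was solved by Glaeser \cite{Glaeser} for $m=1$ and by Fefferman \cite{Feff} for all $m$. The refinement (\ref{ref}) and the dimension count in Lemma~\ref{Lsel} follow Glaeser's method. Refinements of convex-valued maps were studied by Brown \cite{Brown}, and Jiang \cite{Jiang} treated the nonnegative $C^1$ problem. The number $2k+2$ is not claimed to be optimal.

Whitney theorems for $1$-jets of convex functions are due to Azagra and Mudarra \cite{AM17,AM19}; see also \cite{Mud}. Azagra, Le Gruyer, and Mudarra \cite{ALM} obtained optimal $C^{1,1}$ extensions from convex envelopes. Lemma~\ref{Lenv} is a local version of their device, combined with the observation that it preserves strict increase. For monotone functions, the closest work we know is that of Jiang and Luli \cite{JL}. They construct optimal $C^{1,1}$ and nearly optimal $C^2$ monotone interpolants of values and slopes given on a finite subset of the line. Their results are quantitative, whereas ours concern existence.

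B\"ar and Hanke \cite{BH} use logarithmic cutoffs to prove Gromov's local flexibility lemma for {\em open\/} differential relations. Proposition~\ref{P5} is a statement of the same type and also uses a logarithmic cutoff, but strict increase is not an open relation. Regularity is open, which makes Theorem~\ref{T2}$(b)$ much easier than Theorem~\ref{T1}. Relatives of Theorem~\ref{T2}$(b)$ occur in Lorentzian geometry, where a spacelike hypersurface is realized as a level of a temporal function~\cite{BS,Ming}.

\section{Conclusion}

Up to the second order, the consistency of smooth utility data is decided by one global condition on the values and one local condition on pairs of Taylor polynomials. From the third order on, new global obstructions appear.

Three problems remain open: (1)~to find criteria for jets of order $m\ge3$ in dimensions $2$ and $3$; (2)~to describe the nonlocal conditions that govern $C^2$ extension without prescribed derivatives; (3)~to carry Theorem~\ref{T1} over to cones that vary from point to point.

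\section{Proofs}\label{s:proofs}

We prove the propositions first and then the theorems. Some standard facts, (A1)--(A4), are listed in the Appendix. Mollifiers are nonnegative, and $\partial_v$ is the derivative with respect to $x$ in the direction~$v$.

\Proof{Proposition~\ref{P1}}
$(a)$ For $v\in K\setminus\{0\}$, we have $L(x)<U(x+v)$ and $L(x-v)<U(x)$, which gives the first two claims. The others follow from $\fl\le L$ and $U\le\fu$, since $\fu\le f\le\fl$ on~$P$.

$(b)$ Suppose that $L(x)\ge U(x)$, as is the case for all $x\in P$. Both numbers are finite by $(a)$. Choose $z_n\to x$ and $p_n\in P$ with $p_n\pe z_n$ and $f(p_n)\to L(x)$. Assume that $|z_n-p_n|\ge c>0$ along a subsequence. Along a further subsequence, $v_n=c(z_n-p_n)/|z_n-p_n|$ tends to some $v\in K\setminus\{0\}$. As $p_n\pe z_n-v_n$, we get $L(x-v)\ge L(x)\ge U(x)$, a contradiction. Hence $p_n\to x$, so $x\in P$ and $L(x)=f(x)$. Symmetrically, $U(x)=f(x)$.

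$(c)$ By compactness, $L(x)$ is either $-\infty$ or $f(p)$ for some $p\pe x$. Likewise, $U(y)$ is either $+\infty$ or $f(q)$ for some $q\se y$. If $x\prec y$, then $p\prec q$.
\qed

\medskip
We will use the following observation.
\begin{itemize}
\item[$(\ast)$] {\em If $P$ is closed and $f$ is strictly increasing, then every continuous extension $F\colon\R^k\to\R$ of $f$ that is regular outside $P$ is a utility.}
\end{itemize}
Indeed, let $x\prec y$. Then $F$ strictly increases along each piece of $[x,y]\setminus P$. If $[x,y]$ meets $P$, with first point $p$ and last point $q$, then $F(x)\le f(p)\le f(q)\le F(y)$, and at least one inequality is strict.

For a closed convex cone $K'$ in a Euclidean space, let $\psi[\zeta,r,K']$ be the indicator of $B(\zeta,r)+K'$ mollified at radius $r/2$. This function takes values in $[0,1]$, has bounded derivatives of all orders, equals $1$ near $\zeta$, and is nondecreasing along $K'$. Its support lies in $B(\zeta,2r)+K'$.

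\Proof{Proposition~\ref{P2}}
Put $\widehat K=K\times(-\infty,0]$. Let $\zeta=(x,s)$ satisfy $s<U(x)$. For small $r$, we have $\fu>s+2r$ on $B(x,2r)$, so $B(\zeta,2r)+\widehat K$ misses $\Gamma$. Thus $\psi[\zeta,r,\widehat K]$ vanishes near $\Gamma$. Choose countably many such functions whose sets of positivity cover $\{s<U(x)\}$, and add them with positive coefficients so small that the series converges uniformly with all derivatives. The sum $\Psi^+\ge0$ is bounded with each of its derivatives, nondecreasing along $\widehat K$, and positive on $\{s<U(x)\}$. It vanishes on $\Gamma$ with all derivatives. Using $-\widehat K$, we get a similar function $\Psi^-$ that is nonincreasing along $\widehat K$ and positive on $\{s>L(x)\}$. By Proposition~\ref{P1}$(b)$, $\Psi^++\Psi^->0$ outside~$\Gamma$.

Since $K$ is pointed, there is $\ell$ with $\ell\cdot v>0$ on $K\setminus\{0\}$. Put
\[
u(x,s)=\tfrac12+\tfrac1\pi\arctan(\ell\cdot x-s),\qquad
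\Lambda=c\,\big(u\Psi^+-(1-u)\Psi^-\big).
\]
In a nonzero direction from $\widehat K$, the derivative of $u$ is positive, and that of $\Lambda$ is at least $c(\Psi^++\Psi^-)$ times as large. This gives (\ref{Lam}) for small $c>0$.

$(a)$ The function $\Lambda(x,\cdot)$ is strictly decreasing. As $s\to-\infty$, we have $u\to1$, $\Psi^-$ is bounded, and $\Psi^+(x,s)$ is bounded away from $0$, because $U(x)>-\infty$. So $\Lambda(x,s)>0$ for very negative $s$. Similarly, $\Lambda(x,s)<0$ for large $s$. The unique zero $F_*(x)$ is continuous in $x$ and equals $f(x)$ on $P$. Outside $P$, it is smooth and regular by (\ref{Lam}) and the implicit function theorem. It is a utility by~$(\ast)$.

$(b)$ The function $s+\Lambda(x,s)$ is strictly increasing in $s$ and weakly increasing in $x$, so $F^\sharp$ is weakly increasing. Suppose that it is constant on a segment $[x,y]$ with $x\prec y$. Then $F$ has a constant value $s$ there, and $\Lambda(\cdot,s)$ is constant there too. By (\ref{Lam}), $[x,y]\times\{s\}\subseteq\Gamma$, contrary to the strict increase of $f$. Regularity follows from $\partial_vF^\sharp\ge(\partial_v\Lambda)(x,F(x))$ for $v\in K$.
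\qed

\begin{remark}\label{Rsharp}
Let $F\in C^{m-1,1}_{\rm loc}$, $p\in P$, and $F(p)=f(p)$. All derivatives of $\Lambda$ vanish at $(p,f(p))$. Hence $F^\sharp$ and $F$ have the same derivatives of order less than $m$ at $p$, and $D^m(F^\sharp-F)(x)$ has essential limit $0$ as $x\to p$.
\end{remark}

The next lemma provides the weights mentioned in Section~\ref{s:constr}.

\begin{lemma}\label{Lcut}
Let $F$ be continuous and strictly increasing on an open set $V$, and let $C\subset V$ be compact. There are $\eta_0>0$ and smooth compactly supported functions $\lambda^\pm\colon V\times\R\to[0,1]$, equal to $1$ near $\{(a,F(a))\mid a\in C\}$, such that
\[
\pm\,\partial_v\lambda^\pm(x,s)\ge0\quad\text{whenever }v\in K\text{ and }|s-F(x)|\le\eta_0.
\]
\end{lemma}

\Proof{Lemma~\ref{Lcut}}
Let $a\in C$ and $\bar B(a,\rho)\subset V$. Consider the compact sets
\[
Y_r=\{(x,s)\mid\rho/2\le|x-a|\le\rho,\ \dist(x,a+K)\le2r,\ |s-F(a)|\le r\}.
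\]
By strict increase, their intersection over $r>0$ misses the graph of $F$. Hence some $Y_r$ misses it. Put $\lambda_a(x,s)=\chi(x)\,\psi[a,r,K](x)\,\beta(s)$, where $\chi$ and $\beta$ are smooth with values in $[0,1]$; $\chi$ equals $1$ on $B(a,\rho/2)$ and is supported in $\bar B(a,\rho)$; $\beta$ equals $1$ near $F(a)$ and is supported in $[F(a)-r,F(a)+r]$. Outside $Y_r$, the term of $\partial_v\lambda_a$ containing $\partial_v\chi$ vanishes, so $\partial_v\lambda_a\ge0$ there.

Now take $\lambda^+=1-\prod_a(1-\lambda_a)$ over a suitable finite set of points $a\in C$. The number $\eta_0$ exists because $|s-F(x)|$ has a positive minimum on each of the corresponding sets $Y_r$. For $\lambda^-$, replace $K$ with~$-K$.
\qed

\Proof{Proposition~\ref{P3}}
Cover $P$ by compact sets $C_j\subset O_j$, where the open sets $O_j\subseteq V$ form a locally finite family in $\R^k$. Apply Lemma~\ref{Lcut} to $F_*$, $O_j$, and $C_j$, and put
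\[
g^\pm(x)=F_*(x)\pm\sum_jc_j\lambda_j^\pm(x,F_*(x)),
\]
where $c_j>0$ and $\sum_jc_j\max|\partial_s\lambda_j^\pm|\le\frac12$. These functions are continuous and $g^-\le F_*\le g^+$. Both inequalities are strict on $P$ and are equalities outside a closed set contained in $V$. Outside $P$, the functions $g^\pm$ are smooth and $\partial_vg^\pm\ge\frac12\partial_vF_*$ for $v\in K$, so they are regular. Finite maxima and minima preserve regularity. The required function is therefore $\max\{g^-,\min\{F,g^+\}\}$ on $V$ and $F_*$ elsewhere.
\qed

\begin{lemma}\label{Lclos}
An $m$-jet on $P$ satisfying the ordered Whitney condition extends to an $m$-jet on $\overline P$ that satisfies this condition, depends continuously on $p$, and has the same functions $L$ and~$U$.
\end{lemma}

\Proof{Lemma~\ref{Lclos}}
Let (\ref{W}) hold on $B=B(a,\rho)$ with $\rho\le1$. Taking $x=y$ gives $|T_p-T_q|\le2\eps(2\rho)^m$ on $B$ for $p,q\in P\cap B$. By rescaling and the equivalence of norms on polynomials, $|D^i(T_p-T_q)(a)|\le c(k,m)\,\eps$ for $i\le m$. Thus $p\mapsto T_p$ extends continuously to $\overline P$, and (\ref{W}) passes to the limit.

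If $P\ni p_n\to p\pe z$, then $p_n\pe z+p_n-p\to z$, so $f(p)\le L(z)$. The new function $\fl$ thus lies between the old one and its upper semicontinuous envelope $L$, and $L$ is unchanged. The same holds for~$U$.
\qed

\medskip
In Lemmas~\ref{Lenv} and~\ref{Lmove}, the assumptions of Section~\ref{s:constr} are in force. For a symmetric matrix $A$, we write $A[h]=h^\top Ah$; for the meaning of $D^2w\ge A$, see~(A1).

\begin{lemma}\label{Lenv}
Let $m=2$ and $J_q(x)=f(q)+\nabla T_q(q)\cdot(x-q)+\frac12A[x-q]$. Let $w$ be weakly increasing on an open set $V$, with $D^2w\ge A-\eps I$ and
\begin{equation}\label{touch}
|w(x)-J_q(x)|\le\tfrac\eps2|x-q|^2\quad\text{whenever }q\in P\text{ and }[q,x]\subset V.
\end{equation}
Let $C\subseteq P\cap V$ be compact and $\eps'>\eps$. Then near $C$ there is a weakly increasing function $E\ge w$ of class $C^{1,1}_{\rm loc}$ such that $|D^2E-A|\le\eps'$, and $E(q)=f(q)$, $\nabla E(q)=\nabla T_q(q)$ at all points $q\in P$ of its domain. If $w$ is strictly increasing, so is~$E$.
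\end{lemma}

\Proof{Lemma~\ref{Lenv}}
Let $A'=A+\eps'I$, and let $V$ contain the closed $2r$-neighborhood of $C$. For $\dist(x,C)<r$, put
\begin{equation}\label{E}
E(x)=\max_\mu\int\big(w(x+h)-\tfrac12A'[h]\big)\,d\mu(h),
\end{equation}
where $\mu$ ranges over the probability measures on $\bar B(0,r)$ with mean $0$. The maximum is attained, since $w$ is continuous and this set of measures is weakly compact. For fixed $\mu$, the integral inherits from $w$ the weak or strict increase and the lower bound $A-\eps I$ on the Hessian. Hence so does $E$. The point mass at $0$ gives $E\ge w$. For $q\in P$, (\ref{touch}) gives $E(q)\le f(q)$. Thus $E$ touches $J_q-\frac\eps2|\cdot-q|^2$ from above at $q$, and it has the required gradient there if it is differentiable. By (A1), it remains to prove that $D^2E\le A'$ near each $p\in C$.

On the ball $\bar B=\bar B(p,2r)$, put $g(z)=w(z)-J_p(z)-\frac{\eps'}2|z-p|^2$. By (\ref{touch}),
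\[
-\eps'|z-p|^2\le g(z)\le-c|z-p|^2,\qquad c=(\eps'-\eps)/2>0.
\]
Since the measures have mean $0$, for $|x-p|<r$ formula (\ref{E}) reads
\begin{equation}\label{E2}
E(x)-J_p(x)-\tfrac{\eps'}2|x-p|^2=\max_\mu\int g(x+h)\,d\mu(h).
\end{equation}
Let $\hat g$ be the least concave majorant of $g$ on $\bar B$. By Jensen's inequality, the right-hand side of (\ref{E2}) is at most $\hat g(x)$.

As $g\le\hat g\le0$, the function $\hat g$ is differentiable at $p$, with zero value and gradient. Therefore affine functions $\alpha_x\ge\hat g$ supporting $\hat g$ at $x$ tend to $0$ uniformly on $\bar B$ as $x\to p$. By Carath\'eodory's theorem and compactness, there is a convex combination $x=\sum t_iz_i$, with $t_i>0$ and $z_i\in\bar B$, such that $\hat g(x)=\sum t_ig(z_i)$. Then $g(z_i)=\alpha_x(z_i)$ for each $i$, whence $c|z_i-p|^2\le\max_{\bar B}|\alpha_x|$. For $x$ close to $p$, this yields $|z_i-x|\le r$. The measure with masses $t_i$ at $z_i-x$ is then allowed in (\ref{E2}). So (\ref{E2}) equals the concave function $\hat g$ near $p$, as required.
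\qed

\Proof{Proposition~\ref{P4}}
It suffices to obtain the bound $7\eps$. Choose $r$ such that (\ref{W}) and $|H-H(a)|\le\eps$ hold on $\bar B(a,r)$. On $V=B(a,r/10)$, put
\[
w(x)=\max\big\{T_p(z)-2\eps|z-p|^m\ \big|\ p\in P\cap\bar B(a,r/2),\ z\in\bar B(a,r),\ z\pe x\big\}.
\]
This function is weakly increasing. For $q\in P\cap V$, the choice $(p,z)=(q,x)$ and inequality (\ref{W}) give
\begin{equation}\label{wq}
T_q(x)-2\eps|x-q|^m\le w(x)\le T_q(x)+\eps|x-q|^m.
\end{equation}
Let the maximum for $x$ be attained at $(p,z)$. By (\ref{W}) with $q=a$,
\[
w(x)\le T_a(x)+\eps|x-a|^m-\eps|z-p|^m.
\]
Comparison with (\ref{wq}) shows that $|z-p|\le3|x-a|$. Hence $z+x'-x\in\bar B(a,r)$ for all $x'\in V$, and
\begin{equation}\label{minor}
w(x')\ge T_p(z+x'-x)-2\eps|z+x'-x-p|^m,
\end{equation}
with equality at $x'=x$.

If $m=1$, then (\ref{minor}) gives $w(x')-w(x)\ge H(a)\cdot(x'-x)-3\eps|x'-x|$ for all $x,x'\in V$. So $w$ is Lipschitz and $|Dw-H(a)|\le3\eps$. Put $E=w$.

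If $m=2$, then (\ref{minor}) represents $w$ as a supremum of quadratics whose Hessians are at least $H(a)-5\eps I$. By (\ref{wq}), condition (\ref{touch}) holds with $A=H(a)$ and $5\eps$ in place of $\eps$. Lemma~\ref{Lenv} with $C=\{a\}$ provides $E$ such that $|D^2E-H(a)|\le6\eps$.

In both cases, by Proposition~\ref{P2}$(b)$ and Remark~\ref{Rsharp}, $G=E^\sharp$ is admissible and $|D^mG-H(a)|\le7\eps$ near~$a$.
\qed

\medskip
We now glue two ordered functions.

\begin{lemma}\label{Lmove}
Let $F$ and $G$ be admissible on $V$, with $F\le G$ on $V$ or $F\ge G$ on $V$. Let $C\subseteq P\cap V$ be compact and $\delta>0$. There is an admissible $\widetilde F$ on $V$ that equals $G$ near $C$ and $F$ outside a compact subset of $V$, and such that $D^m\widetilde F(x)$ is almost everywhere within $\delta$ of the segment $[D^mF(x),D^mG(x)]$.
\end{lemma}

\Proof{Lemma~\ref{Lmove}}
Suppose first that $t=G-F\ge0$. Take $\lambda=\lambda^+$ and $\eta_0$ from Lemma~\ref{Lcut}, and decrease $\eta_0$ so that $\eta_0\max|\partial_s\lambda|\le\frac12$. Let $S\subset V$ be a compact neighborhood of the projection of the support of $\lambda$. For $|c|\le\eta_0$, the equation
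\[
s=b+c\,\lambda(x,s)
\]
has a unique solution $s(x,b,c)$ by the contraction principle. It is smooth by the implicit function theorem.

Fix a smooth $\chi\colon\R\to[0,1]$ with $\chi=1$ on $(-\infty,-2]$, $\chi=0$ on $[0,\infty)$, and $|\chi'|\le1$. For $0<\eta<\eta_0$, define $\sigma$ on $[0,\infty)$ by $\sigma(0)=0$ and $\sigma'(r)=\chi(\eta\log(r/\eta))$. Then
\begin{equation}\label{sig}
\sigma(r)=r\text{ near }0,\quad0\le\sigma'\le1,\quad0\le\sigma(r)\le\min\{r,\eta\},\quad|r\sigma''(r)|\le\eta,
\end{equation}
and $\sigma'(r)=0$ for $r\ge\eta$. Put $\tau=\sigma(t)$ and $\widetilde F(x)=s(x,F(x),\tau(x))$, so that
\begin{equation}\label{impl}
\widetilde F=F+\theta\tau,\qquad\theta(x)=\lambda(x,\widetilde F(x)).
\end{equation}

{\em Values.} The function $\widetilde F$ is of class $C^{m-1,1}_{\rm loc}$ and equals $F$ outside $S$. Near $C$ we have $\tau=t$ and $\lambda(x,G(x))=1$, so $\widetilde F=G$ there by uniqueness. Since $F\le\widetilde F\le G$, its derivatives of order less than $m$ on $P\cap V$ are the required ones.

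{\em Strict increase.} Restrict (\ref{impl}) to a segment in $V$ with direction $v\in K\setminus\{0\}$. Almost everywhere on this segment,
\[
(1-\tau\,\partial_s\lambda)\,\partial_v\widetilde F=(1-\omega)\,\partial_vF+\omega\,\partial_vG+\tau\,\partial_v\lambda,
\]
where $\omega=\theta\sigma'(t)\in[0,1]$ is continuous and the derivatives of $\lambda$ are taken at $(x,\widetilde F(x))$. Since $|\widetilde F-F|\le\eta_0$, all three terms on the right are nonnegative. The factor on the left is positive, so $\widetilde F$ is weakly increasing. If it were constant on a subsegment, all three terms would vanish there. On a smaller subsegment, either $\omega<1$ throughout or $\omega>0$ throughout. Then $F$ or $G$ would be constant on it, which is impossible.

{\em The top derivative.} All estimates below hold on $S$, with constants independent of $\eta$. The function $\theta$ is a fixed smooth function of $(x,F,\tau)$, and $|\nabla\tau|\le|\nabla t|$. So $\nabla\theta=O(1)$. For $m=1$, (\ref{impl}) gives $\nabla\widetilde F=\nabla F+\omega\nabla t+O(\eta)$.

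Let $m=2$. For a large constant $N$ and all $x\in S$, Taylor's formula and $t\ge0$ give
\[
0\le t\big(x-\nabla t(x)/N\big)\le t(x)-|\nabla t(x)|^2/(2N).
\]
Thus $|\nabla t|^2\le2Nt$ on $S$, which is Glaeser's inequality. Together with the properties of $\sigma$, it yields
\[
\nabla\tau=O(\sqrt\eta),\qquad D^2\tau-\sigma'(t)D^2t=\sigma''(t)\,\nabla t\otimes\nabla t=O(\eta).
\]
In particular, $D^2\tau=O(1)$ and hence $D^2\theta=O(1)$. Now (\ref{impl}) gives $D^2\widetilde F=D^2F+\omega D^2t+O(\sqrt\eta)$. In both cases, a small $\eta$ provides the required estimate.

If $F\ge G$, repeat the argument with $t=F-G$, $\tau=-\sigma(t)$, and $\lambda=\lambda^-$. The product $\tau\,\partial_v\lambda$ is again nonnegative.
\qed

\Proof{Proposition~\ref{P5}}
Fix $\eps''\in(\eps,\eps')$ and let $w=\max\{F,G\}$. On some open set $V_1$ with $C\subseteq V_1\subseteq V$, there is an admissible $E\ge w$ such that $|D^mE-A|\le\eps''$. Indeed, for $m=1$ we take $E=w$. For $m=2$, both $F$ and $G$ are strictly increasing, have Hessians at least $A-\eps I$, and satisfy (\ref{touch}) by Taylor's formula. Their maximum has the same properties, so Lemma~\ref{Lenv} applies.

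Apply Lemma~\ref{Lmove} with $\delta=\eps'-\eps''$ to the pair $F\le E$ on $V_1$. This changes $F$ on a compact subset of $V_1$ and makes it equal to $E$ on an open set $V_2$ with $C\subseteq V_2\subseteq V_1$. Apply the lemma again to the pair $E\ge G$ on $V_2$. In each application, both ends of the segment of derivatives are within $\eps''$ of $A$. Hence the result satisfies $|D^m\widetilde F-A|\le\eps'$.
\qed

\Proof{Theorem~\ref{T1}}
Let a $C^m$ utility $F$ extend $T$. Then $\fl\le F\le\fu$, and so $L\le F\le U$ by continuity. Hence $f$ is stably gap-safe. On a small ball about $a$, we have $|F(x)-T_p(x)|\le\eps|x-p|^m$. Together with $F(x)\le F(y)$, this gives~(\ref{W}).

Conversely, let the two conditions hold. By Lemma~\ref{Lclos}, we may assume that $P$ is closed and $f$ is continuous. Proposition~\ref{P2}$(a)$ settles the case $m=0$. Let $m\in\{1,2\}$.

\smallskip
{\em Step 1: an admissible function near $P$.} By Proposition~\ref{P4}, $P$ is the union of a locally finite family of compact sets $C_1,C_2,\dots$ such that there is an admissible $G_j$ near each $C_j$. We arrange inductively that $G_i=G_j$ near $C_i\cap C_j$. Suppose this holds for $i,j<n$. By (A3), these functions define an admissible $G$ near $C'=\bigcup_{j<n}C_j$. On a small neighborhood of $C'\cap C_n$, both $D^mG_n$ and $D^mG$ are bounded. Proposition~\ref{P5}, with $A=0$ and a large $\eps$, allows us to change $G_n$ on a compact subset of this neighborhood so that $G_n=G$ near $C'\cap C_n$. This completes the induction. By (A3), we obtain an admissible function $F_0$ on an open set $V\supseteq P$.

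\smallskip
{\em Step 2: reducing the error in the top derivative.} Choose a continuous function $e>0$ on $V$ with $|D^mF_0-H|\le e$. Put $V_0=V$, $\kappa=(k+1)/(k+2)$, and $e_n=\kappa^ne$. We construct admissible functions $F_n$ on $V$ and decreasing open sets $V_n\supseteq P$, with $\dist(\cdot,P)<1/n$ on $V_n$ for $n\ge1$, such that
\begin{equation}\label{ind}
|D^mF_n-H|\le e_n\quad\text{and}\quad|D^mF_{n+1}-H|\le2e_n\quad\text{on }V_n,
\end{equation}
and $F_{n+1}=F_n$ outside a closed set contained in~$V_n$.

Fix $\delta\in(0,1)$ so small that
\begin{equation}\label{del}
\frac{1+4\delta}{1-\delta}\le2,\qquad\frac{k(1+4\delta)+2\delta}{(k+1)(1-\delta)}\le\kappa.
\end{equation}
Let $F_n$ and $V_n$ satisfy the first inequality in (\ref{ind}). By Proposition~\ref{P4}, each $a\in P$ is the center of an open ball $B_a\subseteq V_n$ that carries an admissible function $G_a$ and on which
\[
|H-H(a)|,\quad|e_n-e_n(a)|,\quad|D^mG_a-H(a)|
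\]
are all at most $\delta e_n(a)$. On this ball, $|D^mF_n-H(a)|\le(1+2\delta)e_n(a)$.

Apply (A2) to the cover formed by these balls and $\R^k\setminus P$, and discard the members that miss $P$. We get locally finite families $\mathcal O_0,\dots,\mathcal O_k$, each consisting of disjoint open sets, and compact sets $C_O\subseteq O\cap P$ that together cover $P$. Each $O$ lies in some $B_a$.

Fix $i$. In every $O\in\mathcal O_i$, apply Proposition~\ref{P5} to $F_n$, $G_a$, and $C_O$, with $A=H(a)$ and $\eps'=(1+3\delta)e_n(a)$. This produces an admissible function $F^{(i)}$ on $V$ such that
\[
|D^mF^{(i)}-H|\le\frac{1+4\delta}{1-\delta}\,e_n\ \text{ on }V_n,\qquad
|D^mF^{(i)}-H|\le\frac{2\delta}{1-\delta}\,e_n\ \text{ near }C_O
\]
for each $O\in\mathcal O_i$. The mean $F_{n+1}=\frac1{k+1}\sum_iF^{(i)}$ is admissible, and it satisfies the second inequality in (\ref{ind}). Near any point of $P$, at least one of the $k+1$ functions obeys the smaller bound. By (\ref{del}), $|D^mF_{n+1}-H|\le\kappa e_n$ near $P$. This allows us to choose~$V_{n+1}$.

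\smallskip
{\em Step 3: the limit.} By (\ref{ind}), $|D^m(F_{n+1}-F_n)|\le3\kappa^ne$ on $V$, and the lower derivatives of $F_{n+1}-F_n$ vanish on $P$. Near each point of $V\setminus P$, the sequence $F_n$ is eventually constant. Therefore it converges in $C^{m-1,1}_{\rm loc}(V)$ to a weakly increasing function $F_\infty$, and
\[
|D^mF_\infty-H|\le\Big(1+\frac3{1-\kappa}\Big)\kappa^ne\quad\text{on }V_n.
\]
Apply Proposition~\ref{P3} to $F_\infty^\sharp$ and recall Remark~\ref{Rsharp}. We get a locally Lipschitz function $\Phi$ on $\R^k$ that is regular outside $P$, is of class $C^{m-1,1}_{\rm loc}$ on an open set $W\supseteq P$, and satisfies, for every $p\in P$,
\begin{equation}\label{ess}
D^i\Phi(p)=D^iT_p(p)\quad(i<m),\qquad\operatorname*{ess\,lim}_{x\to p}D^m\Phi(x)=H(p).
\end{equation}
The last relation implies that the Lipschitz map $D^{m-1}\Phi$ is differentiable at $p$, with derivative~$H(p)$.

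\smallskip
{\em Step 4: smoothing outside $P$.} Let $d(x)=\dist(x,P)$. Take a locally finite smooth partition of unity $(\varphi_j)$ on $\R^k\setminus P$ whose compact supports $S_j$ satisfy $\operatorname{diam}S_j\le\dist(S_j,P)$. Every $p\in P$ has a neighborhood that meets only supports contained in $W$. Let $\Phi_j$ be $\Phi$ mollified at a radius $r_j<\frac12\dist(S_j,P)$. Put $F=f$ on $P$ and
\[
F=\sum_j\varphi_j\Phi_j=\Phi+\sum_j\varphi_j(\Phi_j-\Phi)\quad\text{outside }P.
\]
Outside $P$, the function $F$ is smooth, and
\[
\partial_vF=\sum_j\varphi_j\,\partial_v\Phi_j+\sum_j(\Phi_j-\Phi)\,\partial_v\varphi_j.
\]
For unit $v\in K$, the first sum has locally a positive lower bound that does not depend on the radii. As $r_j\to0$, we have $\Phi_j\to\Phi$ uniformly on $S_j$, together with the derivatives of order less than $m$ if $S_j\subset W$. Hence the radii can be chosen so that $F$ is regular outside $P$ and, at the points of $\R^k\setminus P$ in some neighborhood of $P$,
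\[
|D^i(F-\Phi)|\le d^2\quad(i<m),\qquad\Big|D^mF-\sum_j\varphi_jD^m\Phi_j\Big|\le d.
\]
By the first estimates and (\ref{ess}), $F$ is $m$ times differentiable at each $p\in P$, with Taylor polynomial $T_p$. By the last estimate, (\ref{ess}), and the continuity of $H$, we have $D^mF(x)\to H(p)$ as $x\to p$. Thus $F\in C^m(\R^k)$ extends $T$. It is a utility by~$(\ast)$.
\qed

\medskip
Theorem~\ref{T2} requires a selection lemma of a familiar type. We prove it for completeness.

\begin{lemma}\label{Lsel}
If\/ $\Xi_{2k+2}(a)\ne\emptyset$ for all $a\in P$, then there is a continuous map $g\colon P\to\R^k$ with $g(p)\in\Xi_0(p)$ for all~$p$.
\end{lemma}

\Proof{Lemma~\ref{Lsel}}
Let $\Sigma(a)$ be the set of values at $a$ of the continuous selections of $\Xi_0$ defined near $a$. By induction, $\Sigma(a)\subseteq\Xi_j(a)$ for all $j$. We prove the following claim by descending induction on $n=k+1,\dots,0$:

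{\em If $j=2(k+1-n)$ and $\dim\Xi_j(a)\ge n$, then $\Sigma(a)$ is dense in $\Xi_j(a)$.}

For $n=k+1$, there is nothing to prove. Let $n\le k$. If $\dim\Xi_{j-2}(a)>n$, the induction hypothesis gives the claim. Otherwise $\Xi_j(a)$ and $\Xi_{j-2}(a)$ have the same $n$-dimensional affine hull. Let $\pi$ be the orthogonal projection onto it, and let $\xi$ be a relative interior point of $\Xi_j(a)$. Surround $\xi$ by an $n$-simplex in $\Xi_j(a)$. Approximating its vertices, we obtain, for all $p$ near $a$, uniformly bounded $n$-simplices $\Delta_p\subseteq\Xi_{j-1}(p)$ whose projections contain a fixed relative neighborhood of $\xi$. So the closed convex sets $Z(p)=\Xi_{j-2}(p)\cap\pi^{-1}(\xi)$ are nonempty.

We have $Z(p)\subseteq\Xi_{j-1}(p)$. Indeed, if $\dim\Xi_{j-2}(p)>n$, this follows from the induction hypothesis; otherwise $Z(p)$ is a single point of $\Delta_p$. Hence every $\zeta\in Z(p)$ is a limit of points $\zeta_q\in\Xi_{j-2}(q)$ as $q\to p$. Since $\pi\zeta_q\to\xi$, a convex combination of $\zeta_q$ with a suitable point of $\Delta_q$, the latter with weight tending to $0$, lies in $Z(q)$. Thus $Z$ is lower semicontinuous near $a$ and has a continuous selection by (A4). As $Z(a)=\{\xi\}$, we get $\xi\in\Sigma(a)$, which proves the claim.

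For $n=0$, the claim gives a continuous selection near every point. A partition of unity combines these selections.
\qed

\Proof{Theorem~\ref{T2}}
In both parts, the necessity of stable gap-safety follows from Theorem~\ref{T1}.

$(a)$ The implication $(i)\Rightarrow(ii)$ is now clear. Under $(ii)$, the gradient of a local extension is a continuous selection of $\Xi_0$ by the mean value theorem. It is then a selection of every $\Xi_j$, which gives~$(iii)$.

Assume $(iii)$, take $g$ from Lemma~\ref{Lsel}, and put $T_p(x)=f(p)+g(p)\cdot(x-p)$. Given $a\in P$ and $\eps>0$, for all $p,q$ near $a$ there is $\xi\in M(p,q)$ within $\eps$ of both $g(p)$ and $g(q)$. For $x\pe y$,
\begin{align*}
T_p(x)-T_q(y)&=-\xi\cdot(y-x)+(g(p)-\xi)\cdot(x-p)-(g(q)-\xi)\cdot(y-q)\\
&\le\eps(|x-p|+|y-q|).
\end{align*}
Theorem~\ref{T1} yields~$(i)$.

$(b)$ Combine regular local extensions $G_j$ into a $C^m$ function $F=\sum_j\chi_jG_j$ near $P$ by a smooth partition of unity. The functions $G_j$ agree on $P$, so $\nabla F=\sum_j\chi_j\nabla G_j$ on $P$. Hence $F$ is regular near $P$. Proposition~\ref{P3} gives a function $\Phi$ that is regular on $\R^k$ and equals $F$ on an open set $W\supseteq P$. Smooth it as in Step~4, but take $\Phi_j=\Phi$ whenever $S_j\subset W$. The result equals $F$ near $P$ and is a regular $C^m$ utility.
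\qed

\Proof{Theorem~\ref{T3}}
The two examples have a common form. Write the points of $\R^k$ as $(x,y)\in\R^2\times\R^{k-2}$. Put $a^+=(0,0)$ and $a^-=(1,-1)$. For $n\ge4$, let $Z_n$ be the zigzag
\[
\tfrac1n(0,0)\prec\tfrac1n(1,0)\succ\tfrac1n(1,-1)\prec\tfrac1n(2,-1)\succ\dots\succ\tfrac1n(n,-n),
\]
which leads from $a^+$ to $a^-$ in $2n$ steps. Put $y^n=(2^{-n},0,\dots,0)$ and $B_n=\bar B(y^n,2^{-n-3})$. Choose smooth functions $\beta_n\ge0$ that equal $1$ on $B_n$ and are supported in the disjoint balls $B(y^n,2^{-n-2})$. Define
\begin{equation}\label{Fpm}
F^\pm(x,y)=\sum_iy_i+\sum_{n\ge4}c_n\beta_n(y)\big(R_n^\pm(x,y-y^n)+\delta_n\arctan(x_1+x_2)\big).
\end{equation}
The functions $R_n^\pm(x,h)$, specified below, are smooth and weakly increasing in $x$, and each of their derivatives is bounded for bounded $h$. Fix $c_n>0$ so small that, for any $\delta_n\in[0,1]$, the series converges uniformly with all derivatives and $\partial F^\pm/\partial y_i\ge\frac12$. Then $F^\pm$ are smooth and weakly increasing.

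The compact set $P$ will be the union of the segment $[a^+,a^-]\times\{0\}$ and certain blocks $P_n$. The data are those of $F^+$ on $P^+=P\cap\{x_1<1\}$ and those of $F^-$ on $P^-=P\cap\{x_1>0\}$. Here ``data'' means $m$-jets in $(a)$ and values in~$(b)$.

\smallskip
{\em The blocks for $(a)$.} Let $\gamma=1/(3n)$ and
\[
N_0=\begin{pmatrix}1&0\\0&\gamma^2\end{pmatrix},\qquad
N_1=\begin{pmatrix}\gamma^2&0\\0&1\end{pmatrix},\qquad
X=\begin{pmatrix}0&\gamma\\\gamma&0\end{pmatrix}.
\]
In the order of quadratic forms, $-I\le-N_s\le\pm X\le N_s\le I$ for $s=0,1$. Hence the following maps are weakly increasing on $\mathbb Z^2$:
\[
Q^\pm(i,j)=\begin{cases}
I,&i+j\ge3,\\
N_{i\bmod2},&i+j=2,\\
\pm X,&i+j\in\{0,1\},\\
-N_{i\bmod2},&i+j=-1,\\
-I,&i+j\le-2.
\end{cases}
\]
Mollify $x\mapsto Q^\pm(\lfloor nx_1+\frac12\rfloor,\lfloor nx_2+\frac12\rfloor)$ at radius $1/(4n)$. The resulting map $Q_n^\pm$ is weakly increasing and equals $Q^\pm(i,j)$ near $\frac1n(i,j)$. Put $R_n^\pm(x,h)=Q_n^\pm(x)[(h_1,h_2)]$ and $P_n=A_n\times\{y^n\}$, where
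\[
A_n=\{a^+,a^-\}\cup\big\{\tfrac1n(i,j)\ \big|\ -1\le i\le n+1,\ i+j\in\{-1,2\}\big\}.
\]
The functions $F^+$ and $F^-$ have the same Taylor series on $P^+\cap P^-$, so the data are well defined.

Suppose that $\delta_n=0$ and that a weakly increasing $C^2$ function $F$ on the cube $\Omega=[-3,3]^k$ has the prescribed $2$-jets on $P_n$. Each $z\in Z_n$ lies above points of $A_n$ with $i+j=-1$ and below points of $A_n$ with $i+j=2$, and in both cases both parities of $i$ occur. Compare $F(z,\cdot)$ with the functions $F(z',\cdot)$ at these points $z'$. For $h=(h_1,h_2,0,\dots,0)$, this gives
\[
F(z,y^n+h)=2^{-n}+h_1+h_2+c_nQ(z)[(h_1,h_2)]+o(|h|^2),
\]
where $-N_s\le Q(z)\le N_s$ for $s=0,1$. So both diagonal entries of $Q(z)$ are at most $\gamma^2$ in absolute value. If $z\prec z'$ are neighbors in $Z_n$, then $Q(z')-Q(z)$ is positive semidefinite with diagonal entries at most $2\gamma^2$. Its off-diagonal entry is therefore at most $2\gamma^2$ in absolute value. Since $Q(a^\pm)=\pm X$, summation along $Z_n$ yields $2\gamma\le4n\gamma^2=\frac43\gamma$, a contradiction.

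\smallskip
{\em The blocks for $(b)$.} Put $R_n^\pm(x,h)=\pm h_1$ and
\[
P_n=(Z_n\times\{y^n\})\cup(\{a^+,a^-\}\times B_n).
\]
Then $F^+=F^-$ on $P^+\cap P^-$. Suppose that $\delta_n=0$ and that a weakly increasing $C^1$ function $F$ on $\Omega$ has the prescribed values on $P_n$. For neighbors $z\prec z'$ in $Z_n$, the nonnegative function $F(z',\cdot)-F(z,\cdot)$ vanishes at $y^n$, and so does its gradient. Thus $\partial F/\partial y_1(z,y^n)$ is constant along $Z_n$. But it equals $1\pm c_n$ at $a^\pm$, a contradiction.

\smallskip
{\em The choice of $\delta_n$.} Let $r=2$ in $(a)$ and $r=1$ in $(b)$. For each $n$, there is $\delta_n\in(0,1]$ such that no weakly increasing function with $C^{r+1}(\Omega)$ norm at most $n$ has the prescribed $2$-jets (respectively, values) on $P_n$. Otherwise, letting $\delta_n\to0$ and using the Arzel\`a--Ascoli theorem, we would obtain a $C^r$ function of the kind just excluded. The data on $P_n$ do not depend on the other numbers $\delta_j$, so these choices are independent. With them, the data on $P$ have no weakly increasing $C^{r+1}$ extension.

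\smallskip
{\em The remaining properties.} The value function $f$ is continuous, since $P^\pm$ are relatively open. Points of $P$ with $x_1\le0$ have $x_2\ge-\frac14$, and points with $x_1\ge1$ have $x_2\le-\frac12$. Hence any two distinct comparable points of $P$ lie both in $P^+$ or both in $P^-$. As $[a^+,a^-]$ is a Pareto set, they have either different $y$ or a common $y$ in some $B_n$. In either case, (\ref{Fpm}) shows that $f$ is larger at the larger point. By Proposition~\ref{P1}$(c)$, $f$ is stably gap-safe. Finally, by Proposition~\ref{P2}, the functions $(F^\pm)^\sharp$ are $C^\infty$ utilities, and they have the same Taylor series as $F^\pm$ on~$P^\pm$.
\qed

\appendix
\section{Standard facts}

\begin{itemize}
\item[(A1)] The inequality $D^2w\ge A$ means that $w(x)-\frac12A[x]$ is locally convex; $D^2w\le A'$ is defined by local concavity. The first property is preserved by averages of translates and by finite-valued suprema. If both hold, then $w\in C^{1,1}_{\rm loc}$, and its Hessian lies between $A$ and $A'$ almost everywhere.

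\item[(A2)] Every open cover of $\R^k$ has a locally finite refinement by bounded open sets that splits into $k+1$ families of pairwise disjoint sets (Ostrand's theorem; see \cite{Eng}). One can choose a compact subset of each member so that these subsets still cover~$\R^k$.

\item[(A3)] Let $(C_j)$ be a locally finite family of compact sets in $\R^k$, and let $G_j$ be defined near $C_j$, with $G_i=G_j$ near $C_i\cap C_j$. Then some function defined near $\bigcup_jC_j$ equals $G_j$ near each $C_j$. Indeed, by compactness, $G_i$ and $G_j$ agree on the intersection of sufficiently small metric neighborhoods of $C_i$ and $C_j$. Among radii at most $1$, this imposes finitely many restrictions on each radius.

\item[(A4)] A lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\R^k$ has a continuous selection (Michael's theorem~\cite{Michael}).
\end{itemize}

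\begin{thebibliography}{99}

\bibitem{ALM} Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. {\bf274} (2018). arXiv:1706.02235

\bibitem{AM17} Azagra, D., Mudarra, C.: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. London Math. Soc. {\bf114} (2017). arXiv:1507.03931

\bibitem{AM19} Azagra, D., Mudarra, C.: Global geometry and $C^1$ convex extensions of 1-jets. Anal. PDE {\bf12} (2019). arXiv:1706.09808

\bibitem{BH} B\"ar, C., Hanke, B.: Local flexibility for open partial differential relations. Comm. Pure Appl. Math. {\bf75} (2022). arXiv:1809.05703

\bibitem{BS} Bernal, A.N., S\'anchez, M.: Further results on the smoothability of Cauchy hypersurfaces and Cauchy time functions. Lett. Math. Phys. {\bf77} (2006). arXiv:gr-qc/0512095

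\bibitem{Brown} Brown, A.L.: Set valued mappings, continuous selections, and metric projections. J. Approx. Theory {\bf57}, 48--68 (1989)

\bibitem{Cheb} Chebotarev, P.: Extending utility functions on arbitrary sets. arXiv preprint (2022)

\bibitem{Eng} Engelking, R.: Dimension Theory. North-Holland, Amsterdam (1978)

\bibitem{EH} Evren, \"O., H\"usseinov, F.: Extension of monotonic functions and representation of preferences. Math. Oper. Res. {\bf46}, 1430--1451 (2021)

\bibitem{Feff} Fefferman, C.: Whitney's extension problem for $C^m$. Ann. of Math. {\bf164}, 313--359 (2006)

\bibitem{GO} Gargiulo, E., Ok, E.A.: Order-preserving extensions of Hadamard space-valued Lipschitz maps. arXiv:2603.03549 (2026)

\bibitem{Glaeser} Glaeser, G.: \'Etude de quelques alg\`ebres tayloriennes. J. Analyse Math. {\bf6}, 1--124 (1958)

\bibitem{Hus10} H\"usseinov, F.: Monotonic extension. Working paper, Bilkent University (2010)

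\bibitem{Hus21} H\"usseinov, F.: Extension of strictly monotonic functions and utility functions on order-separable spaces. Linear Nonlinear Anal. {\bf7} (2021)

\bibitem{Jiang} Jiang, F.: Nonnegative Whitney extension problem for $C^1(\R^n)$. arXiv:1912.06327 (2019)

\bibitem{JL} Jiang, F., Luli, G.K.: Optimal $C^{1,1}$ and quasi-optimal $C^2$ monotone interpolation with curvature control. arXiv:2605.14302 (2026)

\bibitem{Michael} Michael, E.: Continuous selections I. Ann. of Math. {\bf63}, 361--382 (1956)

\bibitem{Ming} Minguzzi, E.: On the regularity of Cauchy hypersurfaces and temporal functions in closed cone structures. arXiv:1909.09352 (2019)

\bibitem{Mud} Mudarra, C.: The sharp Whitney extension theorem for convex $C^1$ Lipschitz functions. arXiv:2602.05642 (2026)

\bibitem{Nachbin} Nachbin, L.: Topology and Order. Van Nostrand, Princeton (1965)

\bibitem{Whitney} Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. {\bf36}, 63--89 (1934)

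\end{thebibliography}
\end{document}
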